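# Adjusting the Wasserstein Distributionally Robust Estimator at Arbitrary Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Huo (2024) removed the asymptotic bias of the Wasserstein distributionally robust (WDRO) estimator when the radius is $\tau/\sqrt n$. We show that their adjustment remains valid for radii of order $o(n^{-1/4})$, and in general no further. We then propose an adjustment that attains the same centered normal limit for *every* vanishing radius, which may depend on the data. Like their formulas for the generalized linear model, it uses a conditional model, the WDRO estimator and the features, but not the responses. For logistic regression we also settle nonvanishing radii. Below an explicit critical radius, the primal–dual WDRO solution can be transformed into an asymptotically unbiased estimator whose covariance is optimal among regular, numerically stable adjustments. This covariance is at most $9/8$ times that of the maximum likelihood estimator, and the constant is sharp. From the critical radius on, consistent adjustment is impossible.

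## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) fits a model against the worst distribution in a Wasserstein ball around the data. It has tractable duals (Mohajerin Esfahani and Kuhn, 2018; Blanchet and Murthy, 2019), explains several regularization methods (Blanchet, Kang and Murthy, 2019), and certifies the out-of-sample loss (Gao, 2023).

In statistical learning, the target is the minimizer $\beta_*$ of a risk $R(\beta)=\mathbb E\,\ell(X,Y;\beta)$. Robustness pulls the WDRO estimator $\hat\beta_n$ away from $\beta_*$ by an amount comparable to the radius $\rho_n$. Xie and Huo (2024) subtract an estimate of the leading term of this bias. Their main theorem states that, for $\rho_n=\tau/\sqrt n$, the adjusted estimator satisfies
$$\sqrt n\,(\beta_n^{ADRO}-\beta_*)\Rightarrow\mathcal N(0,D),\tag{1}$$
where $D$ is the asymptotic covariance of empirical risk minimization.

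Many radii are larger than this. Those derived from concentration of the empirical measure decay roughly like $n^{-1/d}$ in dimension $d$, and those chosen to protect against distribution shift do not decay. We ask for which radii the bias can still be removed.

The question is trivial if the adjustment may reuse the responses freely, since it could discard $\hat\beta_n$ and minimize the empirical risk. The formulas that Xie and Huo give for the generalized linear model do not use the responses at all. We call such an adjustment *response-free*, and we require this property of our estimators. It allows the holder of a robustly trained model and the unlabeled features to make inferences about $\beta_*$.

We first determine the range of (1). It holds for $\rho_n=o(n^{-1/4})$, and this condition is necessary in linear regression (Proposition 6). We then invert the optimality conditions of WDRO without linearizing them. For smooth convex losses and a correctly specified conditional model, the resulting estimator has the limit in (1) whenever $\rho_n\to_p0$ (Theorem 9). This covers linear, logistic and Poisson regression. We also reduce the additional residual in the out-of-sample guarantee from order $n^{-1/2}$ to $O_p(n^{-1})$, an improvement that Xie and Huo left open (Corollary 10).

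For logistic regression with $d\ge2$ and continuously distributed features, we treat the whole range of radii (Theorems 15–17 and Proposition 18). Here the adjustment may also use the scalar dual multiplier. With $\rho_c=\|\mathbb E[YX]\|$, the answer is as follows.

| Radius | Best response-free adjustment |
|---|---|
| $\rho_n\to0$ | limit $\mathcal N(0,D)$ |
| $\rho_n\to\rho\in(0,\rho_c)$ | limit $\mathcal N(0,D_\rho)$, where $D\preceq D_\rho\preceq\frac98D$ and $D_\rho\ne D$ |
| $\rho_n=\rho\ge\rho_c$ | none is consistent throughout a neighborhood of $\beta_*$ |

### 1.1 Related Work

The closest work is Xie and Huo (2024), which builds on the limit theorem of Blanchet, Murthy and Si (2022). Small-radius expansions are also given by Bartl et al. (2021) and Blanchet and Shapiro (2023). Blanchet, Murthy and Zhang (2022) study the convexity of the dual problem and give algorithms that return both the estimator and the multiplier. For linear regression, Aolaritei et al. (2022) and Stefansson et al. (2026) analyze the error of the unadjusted estimator. The corrections of Lin et al. (2024) and Chang and Kuchibhotla (2026) use the responses and address bias caused by dimension. We know of no earlier response-free adjustment of WDRO that is valid at all vanishing radii, or at fixed radii in logistic regression.

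Our tools have classical origins. Matching an auxiliary estimator to its behavior under the model is indirect inference (Gouriéroux et al., 1993; Gallant and Tauchen, 1996), which Kuk (1995) used for bias correction. Conditional centering of an estimating function appears in Künsch et al. (1989), and optimal weighting of moment equations is due to Hansen (1982). The lower bound adapts the convolution theorem of Hájek (1970). The upper bound $9/8$ is an instance of the Kantorovich inequality for nonoptimal weights (see Bloch and Moses, 1988). The new ingredient is that the optimality conditions of logistic WDRO encode a weighted likelihood equation with weights in $[1,2]$, even at radii where the robust loss is nonsmooth.

### 1.2 Organization of this Paper

Section 2 describes the adjustment technique. Section 3 formulates the WDRO problem and finds the range of the existing adjustment. Section 4 presents the proposed estimator for vanishing radii. Section 5 turns to the generalized linear model and to nonvanishing radii. Section 6 discusses the scope of the results. The longer proofs are in Appendix A.

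## 2 Adjustment Technique

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\sim P_*$, with empirical distribution $\mathbb P_n$. We write $P\phi$ for $\int\phi\,dP$. Norms are Euclidean or operator norms, and "w.h.p." means with probability tending to one.

Suppose that $Y$ given $X=x$ has density $p_{\beta_*}(y|x)$ with respect to a measure $\mu$, for a known family $p_\theta$. Define
$$\mathbb Q_{n,\theta}\,\phi=\frac1n\sum_{i=1}^n\int\phi(X_i,y)\,p_\theta(y|X_i)\,\mu(dy).$$
This quantity does not involve the observed responses.

Now let a statistic $z_n$ solve an estimating equation, so that the value of $\mathbb P_n\phi_{z_n}$ is known from $z_n$ alone. We estimate $\beta_*$ by matching $\mathbb Q_{n,\theta}\phi_{z_n}$ to that value. Put $\bar\phi_{\theta,z}(x)=\int\phi_z(x,y)p_\theta(y|x)\mu(dy)$.

**Assumption 1.** For $z$ near $z_0$ and $\theta$ near $\beta_*$:

- (a) The functions $\phi_z-\bar\phi_{\beta_*,z}$ form a $P_*$-Donsker class and are $L^2(P_*)$-continuous in $z$ at $z_0$.
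- (b) For almost every $x$, the map $\theta\mapsto\bar\phi_{\theta,z}(x)$ is continuously differentiable, and its Jacobian is continuous in $(\theta,z)$ at $(\beta_*,z_0)$. The Jacobians have an integrable envelope.

Let $G=\mathbb E\,\partial_\theta\bar\phi_{\beta_*,z_0}(X)$ and $U_n=\sqrt n(\mathbb P_n-\mathbb Q_{n,\beta_*})\phi_{z_0}$. Then $U_n\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma=\mathbb E\,\mathrm{Cov}(\phi_{z_0}|X)$.

**Proposition 2 (Adjustment Technique).** *Under Assumption 1, for every $\eta>0$ there is a neighborhood of $(\beta_*,z_0)$ on which $\sup\|\partial_\theta\mathbb Q_{n,\theta}\phi_z-G\|\le\eta$ w.h.p. If $z_n\to_pz_0$ and $\theta_n\to_p\beta_*$, then*
$$\sqrt n(\mathbb P_n-\mathbb Q_{n,\theta_n})\phi_{z_n}=U_n-(G+o_p(1))\sqrt n(\theta_n-\beta_*)+o_p(1).\tag{2}$$

Expansion (2) requires no rate of convergence for $z_n$. This is why the size of the radius will not matter.

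## 3 WDRO Problem

### 3.1 Problem Formulation

The features lie in a closed convex set $\Omega\subset\mathbb R^d$, and the responses are real. As in Xie and Huo (2024), we use the 2-Wasserstein distance with Euclidean cost on the features and infinite cost for changing a response.

Let $\Psi_n(\beta)$ be the largest expected loss over the ball of radius $\rho_n>0$ around $\mathbb P_n$. Strong duality (Blanchet and Murthy, 2019; Blanchet, Kang and Murthy, 2019) states that $\Psi_n(\beta)=\min_{\lambda\ge0}F_n(\beta,\lambda)$, where
$$F_n(\beta,\lambda)=\frac{\lambda\rho_n^2}2+\mathbb P_n\sup_{x'\in\Omega}\Big\{\ell(x',Y;\beta)-\frac\lambda2\|x'-X\|^2\Big\}.\tag{3}$$
The *WDRO solution* $(\hat\beta_n,\hat\lambda_n)$ is a measurable minimizer of $F_n$ over $B\times[0,\infty)$, where $B\subset\mathbb R^d$ is the parameter set. Put $W=W(x,y)=1+\|x\|+|y|$.

**Assumption 3.** The set $B$ is compact and convex. The loss is convex in $\beta$ and twice continuously differentiable in $(x,\beta)$. There is a constant $M$ such that $\|\nabla_x^j\nabla_\beta^k\ell\|\le MW^{2-j}$ for all $x\in\Omega$, all responses $y$, all $\beta\in B$, and $j+k\le2$.

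**Assumption 4.** We have $\mathbb EW^4<\infty$ and $\beta_*\in B^\circ$. At $\beta=\beta_*$,
$$\mathbb E\nabla_\beta\ell=0,\qquad C:=\mathbb E\nabla_\beta^2\ell\succ0,\qquad P_*(X\in\Omega^\circ,\ \nabla_x\ell\ne0)>0.$$

The covariance in (1) is $D=C^{-1}\mathrm{Cov}(\nabla_\beta\ell(X,Y;\beta_*))C^{-1}$.

Let $\gamma_0=1/(2M)$. For $z=(\beta,\gamma)\in B\times[0,\gamma_0]$, the function $x'\mapsto\gamma\ell(x',y;\beta)-\|x'-x\|^2/2$ is strongly concave on $\Omega$. Denote its maximizer by $T_z(x,y)$, and set
$$\phi_z(x,y)=(\nabla_\beta\ell)(T_z(x,y),y;\beta),\qquad c_z(x,y)=\|T_z(x,y)-x\|^2.$$

**Lemma 5.** *Let Assumptions 3 and 4 hold and let $\rho_n\to_p0$. Put $\hat\gamma_n=1/\hat\lambda_n$ and $\hat z=(\hat\beta_n,\hat\gamma_n)$. Then $\hat\beta_n\to_p\beta_*$, $\hat\gamma_n=O_p(\rho_n)$, and w.h.p.*
$$\mathbb P_n\phi_{\hat z}=0,\qquad\mathbb P_nc_{\hat z}=\rho_n^2.\tag{4}$$

### 3.2 Range of the First-Order Adjustment

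Let $C_n(\beta)=\mathbb P_n\nabla^2_\beta\ell$ and $V_n(\beta)=(\mathbb P_n\|\nabla_x\ell\|^2)^{1/2}$. With $\rho_n$ in place of $\tau/\sqrt n$, the estimator of Xie and Huo is
$$\beta_n^{ADRO}=\hat\beta_n+\rho_nC_n(\hat\beta_n)^{-1}\nabla V_n(\hat\beta_n).$$

**Proposition 6.** *Let Assumptions 3 and 4 hold with $\Omega=\mathbb R^d$, and let $\rho_n\to0$ be deterministic.*

*(a) Suppose that $\ell$ is three times continuously differentiable, with $\|\nabla_x^j\nabla_\beta^k\ell\|\le MW^{4-j}$ for $j+k=3$. If $n\rho_n^4\to0$, then (1) holds.*

*(b) In linear regression with $\mathcal N(0,\sigma^2)$ noise, (1) holds if and only if $n\rho_n^4\to0$. The response-free variant $\hat\beta_n+\rho_n\sigma C_n^{-1}\hat\beta_n/\|\hat\beta_n\|$ of Xie and Huo (2024, Section 5.3) has this limit if and only if $n\rho_n^6\to0$.*

Larger radii therefore call for a different estimator.

## 4 Proposed Inverted WDRO Estimator

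### 4.1 Definition

**Assumption 7.** The conditional density of $Y$ is $p_{\beta_*}$, for a known family $\{p_\theta:\theta\in B\}$. On a ball $N\subset B$ centered at $\beta_*$, the map $\theta\mapsto p_\theta(y|x)$ is continuously differentiable and
$$\int\nabla_\beta\ell(x,y;\theta)\,p_\theta(y|x)\,\mu(dy)=0.\tag{5}$$
The function $\Lambda(x)=\int\sup_{\theta\in N}\|\nabla_\theta p_\theta(y|x)\|\,W(x,y)^2\mu(dy)$ satisfies $\mathbb E\Lambda(X)<\infty$.

For a negative log-likelihood, (5) is the usual score identity.

**Definition 8 (Inverted WDRO Estimator).** Consider the solutions $(\theta,\gamma)\in B\times[0,\gamma_0]$ of
$$\mathbb Q_{n,\theta}\,\phi_{(\hat\beta_n,\gamma)}=0,\qquad\mathbb Q_{n,\theta}\,c_{(\hat\beta_n,\gamma)}=\rho_n^2.\tag{6}$$
The estimator $\beta_n^{INV}$ is the value of $\theta$ among them that is nearest to $\hat\beta_n$. If there is no unique nearest value, set $\beta_n^{INV}=\hat\beta_n$.

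Equations (6) say that the WDRO problem centered at $\mathbb Q_{n,\theta}$ would have returned the observed $\hat\beta_n$. They involve neither the responses nor the multiplier.

### 4.2 Existence and Asymptotic Unbiasedness

**Theorem 9 (Unbiasedness at Every Vanishing Radius).** *Let Assumptions 3, 4 and 7 hold. Let $\rho_n>0$ be any radii, possibly data-dependent, with $\rho_n\to_p0$. Then w.h.p. (6) has exactly one solution with $\theta$ in a certain fixed ball around $\beta_*$, and this $\theta$ is $\beta_n^{INV}$. Moreover,*
$$\sqrt n(\beta_n^{INV}-\beta_*)=-C^{-1}\sqrt n\,\mathbb P_n\nabla_\beta\ell(\cdot\,;\beta_*)+o_p(1)\ \Rightarrow\ \mathcal N(0,D).$$

### 4.3 Out-of-sample Performance Guarantee

A guarantee for WDRO asserts that the event
$$R(\hat\beta_n)\le\Psi_n(\hat\beta_n)+\epsilon_n\tag{7}$$
has probability at least $1-\alpha$. Xie and Huo (2024, Section 4.4) transfer it to their estimator at an additional cost of order $n^{-1/2}$. Comparing risks at $\beta_*$ gives a smaller cost.

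**Corollary 10.** *In the setting of Theorem 9, there is $\delta_n=O_p(1/n)$ such that, on the event (7),*
$$R(\beta_n^{INV})\le\Psi_n(\hat\beta_n)+\epsilon_n+\delta_n\le\Psi_n(\beta_n^{INV})+\epsilon_n+\delta_n.$$

*Proof.* Take $\delta_n=R(\beta_n^{INV})-R(\beta_*)$. It is $O_p(1/n)$ because $\nabla R(\beta_*)=0$ and $\nabla^2R$ is bounded. Now use $R(\beta_*)\le R(\hat\beta_n)$ and the minimality of $\Psi_n(\hat\beta_n)$. ∎

The proof applies to every root-$n$ consistent estimator with values in $B$. In particular, it applies to $\beta_n^{ADRO}$, projected onto $B$, whenever (1) holds.

## 5 Adjustment in the Generalized Linear Model

### 5.1 Vanishing Radii

**Corollary 11.** *Let $B$ be compact and convex with $0\ne\beta_*\in B^\circ$. Suppose that $\mathbb E\|X\|^4<\infty$, $\mathbb E[XX^\top]\succ0$ and $P_*(X\in\Omega^\circ)>0$. Then Theorem 9 applies to logistic regression, to Gaussian linear regression with known variance, and to Poisson regression with compact $\Omega$.*

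In linear regression with $\Omega=\mathbb R^d$, a nonvanishing radius causes no difficulty. If $\hat\beta_n$ is a nonzero interior solution with nonzero residuals, identity (17) below recovers least squares exactly from $\hat\beta_n$, the features and the optimal value. Logistic regression behaves differently.

### 5.2 Logistic Regression at Nonvanishing Radii

**Assumption 12.** We have $B=\Omega=\mathbb R^d$, $Y\in\{-1,1\}$, and $\ell=\log(1+e^{-yx^\top\beta})$. With $\pi(t)=1/(1+e^{-t})$, the model is $P_*(Y=1|X)=\pi(X^\top\beta_*)$, where $\beta_*\ne0$. The vector $X$ has a Lebesgue density, and $\mathbb E\|X\|^2<\infty$.

Put $v(x)=\pi'(x^\top\beta_*)$, so that $C=\mathbb E[vXX^\top]$ and $D=C^{-1}$. The *critical radius* is $\rho_c=\|\mathbb E[YX]\|$. It is positive because $\beta_*^\top\mathbb E[YX]=\mathbb E[X^\top\beta_*\tanh(X^\top\beta_*/2)]>0$.

Let $H(a)=-a\log a-(1-a)\log(1-a)$. Then $\log(1+e^{-u})=\max_{0\le a\le1}\{H(a)-au\}$. Exchanging this maximum with the supremum in (3) gives, for $\lambda>0$ and $\kappa=\|\beta\|^2/\lambda$,
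$$F_n(\beta,\lambda)=\frac{\lambda\rho_n^2}2+\mathbb P_n\Phi(YX^\top\beta,\kappa),\qquad\Phi(u,\kappa)=\max_{0\le a\le1}\Big\{H(a)-au+\frac{\kappa a^2}2\Big\}.\tag{8}$$

We show in Appendix A.6 that the maximizer is unique when $u\ne\kappa/2$. Call it $a_\kappa(u)$, and set $a_\kappa(\kappa/2)=1/2$. This value, like every maximizer, satisfies
$$a=\pi(\kappa a-u).\tag{9}$$

In this section $z=(\beta,\kappa)$. Write $a_\pm=a_\kappa(\pm x^\top\beta)$ and $w_z(x)=a_++a_-$, and define the $(d+1)$-vectors
$$\psi_z(x,y)=\begin{pmatrix}a_\kappa(yx^\top\beta)\,yx\\a_\kappa(yx^\top\beta)^2\end{pmatrix},\qquad\zeta_z(x)=w_z(x)\begin{pmatrix}x\\a_+-a_-\end{pmatrix},\qquad m_n(z)=\rho_n^2\begin{pmatrix}\beta/\kappa\\\|\beta\|^2/\kappa^2\end{pmatrix}.$$
Note that $\zeta_z(x)=\psi_z(x,1)-\psi_z(x,-1)$. By (9), $\pi(-u)\le a<1$, and hence
$$1\le w_z(x)\le2.\tag{10}$$

**Lemma 13.** *Let Assumption 12 hold and let $\rho_n\to_p\rho\in[0,\rho_c)$. Then w.h.p. a WDRO solution exists, with $\hat\beta_n\ne0$ and $\hat\lambda_n>0$. Put $\hat\kappa_n=\|\hat\beta_n\|^2/\hat\lambda_n$. The statistic $\hat z=(\hat\beta_n,\hat\kappa_n)$ converges in probability to a point $z_\rho=(\beta_\rho,\kappa_\rho)$ with $\beta_\rho\ne0$. Here $z_0=(\beta_*,0)$, and $\kappa_\rho>0$ if $\rho>0$. Moreover,*
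$$\mathbb P_n\psi_{\hat z}=m_n(\hat z)+o_p(n^{-1/2}).\tag{11}$$
*The family $\psi_z$ satisfies Assumption 1 at $z_\rho$, with*
$$G=\mathbb E[v\,\zeta_{z_\rho}X^\top]\ \text{ of rank }d,\qquad\Sigma=\mathbb E[v\,\zeta_{z_\rho}\zeta_{z_\rho}^\top]\succ0.$$

At a fixed radius, $\hat\beta_n$ need not be close to $\beta_*$, so a local inversion is not enough. However, the first $d$ matching equations are the stationarity conditions of a convex function and can be solved globally.

**Definition 14.** With $w$, $a_-$ and $\zeta$ evaluated at $\hat z$, let
$$\tilde\theta_n=\arg\min_\theta\Big\{\mathbb P_n\big[w\log(1+e^{X^\top\theta})-a_-X^\top\theta\big]-\frac{\rho_n^2}{\hat\kappa_n}\hat\beta_n^\top\theta\Big\}.\tag{12}$$
Put
$$\hat G=\mathbb P_n[\pi'(X^\top\tilde\theta_n)\zeta X^\top],\qquad\hat\Sigma=\mathbb P_n[\pi'(X^\top\tilde\theta_n)\zeta\zeta^\top],\qquad\hat D=(\hat G^\top\hat\Sigma^{-1}\hat G)^{-1},$$
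and define
$$\beta_n^{OPT}=\tilde\theta_n+\hat D\hat G^\top\hat\Sigma^{-1}\big(m_n(\hat z)-\mathbb Q_{n,\tilde\theta_n}\psi_{\hat z}\big).$$
If any of these quantities is undefined, set $\beta_n^{OPT}=0$.

Both $\beta_n^{OPT}$ and $\hat D$ are computed from the WDRO solution, the radius and the features.

**Theorem 15 (Unbiasedness below the Critical Radius).** *Let Assumption 12 hold and let $\rho_n\to_p\rho\in[0,\rho_c)$. Then*
$$\sqrt n(\beta_n^{OPT}-\beta_*)\Rightarrow\mathcal N(0,D_\rho),\qquad D_\rho=(G^\top\Sigma^{-1}G)^{-1}.$$
*Furthermore, $\hat D\to_pD_\rho$, and $D_0=D$.*

### 5.3 Optimality and the Cost of a Fixed Radius

Write $\xi=(\beta,\lambda)$. A *response-free adjustment* is a sequence of measurable maps $t_n(\xi,X_{1:n})$, applied to $\hat\xi_n=(\hat\beta_n,\hat\lambda_n)$. Given the features there are only $2^n$ response vectors, so the infinitely many digits of $\hat\xi_n$ could encode all responses. We exclude such decoding by requiring tolerance to negligible optimization error.

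Call a random sequence $\tilde\xi_n$ an *approximate solution* if $\tilde\xi_n-\hat\xi_n=o_p(n^{-1/2})$ and $F_n$ has a subgradient of norm $o_p(n^{-1/2})$ at $\tilde\xi_n$. We use two properties of an adjustment.

- It is *stable* if $t_n(\tilde\xi_n,X_{1:n})-t_n(\hat\xi_n,X_{1:n})=o_p(n^{-1/2})$ under $P_*$ for every approximate solution.
- It is *regular* if, under the parameter $\beta_*+h/\sqrt n$ and the same feature law, $\sqrt n\,(t_n(\hat\xi_n,X_{1:n})-\beta_*-h/\sqrt n)$ has a limit law that does not depend on $h$.

Every map that is Lipschitz in $\xi$ near the limit of $\hat\xi_n$, with constant $O_p(1)$, is stable.

**Theorem 16 (Optimality).** *Let Assumption 12 hold and let $\rho_n\to\rho\in(0,\rho_c)$ be deterministic. Then $\beta_n^{OPT}$ is stable and regular. The limit law of every stable and regular response-free adjustment is the convolution of $\mathcal N(0,D_\rho)$ with a probability measure.*

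For $\rho=0$, optimality follows from the classical convolution theorem, since $D$ is the inverse Fisher information.

**Theorem 17 (The Constant 9/8).** *Under Assumption 12, for every $\rho\in(0,\rho_c)$,*
$$D\preceq D_\rho\preceq\tfrac98D.$$
*If $d\ge2$, then $D_\rho\ne D$. No constant smaller than $9/8$ is valid for all feature laws, parameters and radii, even when $d=2$.*

Thus the condition $\rho_n\to_p0$ in Theorem 9 cannot be dropped. Nevertheless, the relative efficiency stays at least $8/9$ all the way up to $\rho_c$, where recovery breaks down.

**Proposition 18 (Collapse).** *Let Assumption 12 hold and let $\rho_n=\rho\ge\rho_c$. No response-free adjustment is consistent at every parameter in a neighborhood of $\beta_*$.*

## 6 Discussion

The restriction on the radius in the adjusted WDRO estimator comes from linearizing the bias. Inverting the optimality conditions removes it. In logistic regression, the WDRO solution retains at least eight ninths of the Fisher information in every direction until it collapses to zero.

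Theorem 9 uses growth bounds, a fourth moment and a correct conditional model, which the general statement of Xie and Huo (2024) does not list. The model takes the place of the responses, as it does in their formulas for the generalized linear model. Proposition 6(a) needs no model, and Theorem 15 needs only second moments.

All results are for fixed dimension. We have not determined when the multiplier can be omitted at a fixed radius, or whether other models have a universal constant like $9/8$.

## Appendix A. Proof

We drop the subscript $n$ from $\hat\beta_n$, $\hat\lambda_n$, $\hat\gamma_n$ and $\hat\kappa_n$. The symbol $\lesssim$ hides constants that do not depend on $n$, $x$, $y$ or $z$.

### A.1 Proof of Proposition 2

Consider the supremum of $\|\partial_\theta\bar\phi_{\theta,z}(X)-\partial_\theta\bar\phi_{\beta_*,z_0}(X)\|$ over a neighborhood of $(\beta_*,z_0)$. By dominated convergence, its expectation tends to zero as the neighborhood shrinks. The law of large numbers gives the first claim.

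The functions $\phi_z-\bar\phi_{\beta_*,z}$ have mean zero for every $z$. Asymptotic equicontinuity of the empirical process (van der Vaart, 1998, Lemma 19.24) therefore gives
$$\sqrt n(\mathbb P_n-\mathbb Q_{n,\beta_*})\phi_{z_n}=U_n+o_p(1).$$
The first claim gives $(\mathbb Q_{n,\theta_n}-\mathbb Q_{n,\beta_*})\phi_{z_n}=(G+o_p(1))(\theta_n-\beta_*)$. Together these prove (2). ∎

### A.2 Proof of Lemma 5

*Bounds on the transport map.* Let $\Pi_\Omega$ be the projection onto $\Omega$. The maximizer satisfies $T_z=\Pi_\Omega(x+\gamma\nabla_x\ell(T_z,y;\beta))$. Since $\Pi_\Omega$ is nonexpansive and $\gamma M\le1/2$,
$$\|T_z-x\|\le2M\gamma W\le W,\qquad\|T_z-T_{z'}\|\le4MW\big(|\gamma-\gamma'|+\gamma_0\|\beta-\beta'\|\big).\tag{13}$$

Put $\chi_z=c_z/\gamma$, with $\chi_z=0$ at $\gamma=0$. For $0<\gamma'\le\gamma$,
$$|\chi_z-\chi_{z'}|\le\frac{|c_z-c_{z'}|}\gamma+c_{z'}\frac{\gamma-\gamma'}{\gamma\gamma'}.$$
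Hence (13) and Assumption 3 give
$$\|\phi_z\|\lesssim W^2,\qquad c_z\lesssim\gamma^2W^2,\qquad\|\phi_z-\phi_{z'}\|+|\chi_z-\chi_{z'}|\lesssim W^2\|z-z'\|.\tag{14}$$

*Growth of the transport cost.* For $0<\gamma'<\gamma$, adding the optimality inequalities of the two maximizers gives $(1/\gamma'-1/\gamma)(c_{(\beta,\gamma)}-c_{(\beta,\gamma')})\ge0$. Thus $c_z$ is nondecreasing in $\gamma$.

For small $\varepsilon>0$, the set
$$K=\{(x,y):W\le1/\varepsilon,\ \mathrm{dist}(x,\Omega^c)\ge\varepsilon,\ \|\nabla_x\ell(x,y;\beta_*)\|\ge2\varepsilon\}$$
has positive probability. By (13), there is $\gamma_1\in(0,\gamma_0)$ such that, on $K$, the point $T_z$ is interior and $g=\nabla_x\ell(T_z,y;\beta)$ has norm at least $\varepsilon$ whenever $\gamma\le\gamma_1$ and $\|\beta-\beta_*\|\le\gamma_1$. Differentiating $T_z=x+\gamma g$ gives
$$\partial_\gamma c_z=2\gamma g^\top(I-\gamma\nabla_x^2\ell)^{-1}g\ge\gamma\varepsilon^2.$$
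For such $\beta$ and all $(x,y)$, it follows that
$$c_{(\beta,\gamma)}-c_{(\beta,\gamma')}\ge\tfrac12\varepsilon^2(\gamma^2-\gamma'^2)\mathbf 1_K,\qquad0\le\gamma'\le\gamma\le\gamma_1.\tag{15}$$

*Optimality conditions.* Taylor's theorem and the Cauchy–Schwarz inequality give, uniformly on $B$,
$$0\le\Psi_n-\mathbb P_n\ell\le M\rho_n(\mathbb P_nW^2)^{1/2}+M\rho_n^2/2.$$
The risk has the unique minimizer $\beta_*$, so the uniform law of large numbers yields $\hat\beta\to_p\beta_*$.

The function $F_n$ is jointly convex. By Danskin's theorem, it is differentiable for $\beta\in B^\circ$ and $\lambda>1/\gamma_0$, with gradient $(\mathbb P_n\phi_z,(\rho_n^2-\mathbb P_nc_z)/2)$ at $z=(\beta,1/\lambda)$. By (15), $\partial_\lambda F_n(\hat\beta,1/\gamma_1)<0$ w.h.p. Convexity then forces $\hat\lambda>1/\gamma_1$, so the gradient vanishes at the solution. This is (4). Finally, (15) gives $\rho_n^2\ge\varepsilon^2\hat\gamma^2\,\mathbb P_n(K)/2$. ∎

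### A.3 Proof of Proposition 6

(a) By the fixed-point equation and (13),
$$T_{\hat z}-x=\hat\gamma\nabla_x\ell(x,y;\hat\beta)+O(\hat\gamma^2W).$$
The second equation in (4) therefore gives $\rho_n=\hat\gamma V_n(\hat\beta)+O_p(\rho_n^2)$, where $V_n(\hat\beta)$ has a positive limit.

Expand $\phi_{\hat z}$ in its feature argument. The remainder is $O(\hat\gamma^2W^4)$, and $\mathbb P_n[\nabla_\beta\nabla_x\ell\,\nabla_x\ell]=V_n\nabla V_n$. The first equation in (4) becomes
$$0=\mathbb P_n\nabla_\beta\ell(\cdot\,;\hat\beta)+\rho_n\nabla V_n(\hat\beta)+O_p(\rho_n^2).\tag{16}$$
We also have
$$\mathbb P_n\nabla_\beta\ell(\cdot\,;\beta_*)=\mathbb P_n\nabla_\beta\ell(\cdot\,;\hat\beta)+C_n(\hat\beta)(\beta_*-\hat\beta)+O_p(\|\hat\beta-\beta_*\|^2),$$
with $C_n(\hat\beta)\to_pC$. These two expansions first give $\hat\beta-\beta_*=O_p(\rho_n+n^{-1/2})$, and then
$$\beta_n^{ADRO}-\beta_*=-C_n(\hat\beta)^{-1}\mathbb P_n\nabla_\beta\ell(\cdot\,;\beta_*)+O_p(\rho_n^2+n^{-1}).$$
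This proves (a).

(b) Let $r(\beta)^2=\mathbb P_n(X^\top\beta-Y)^2$. For the loss $\frac12(x^\top\beta-y)^2$, we have $\Psi_n(\beta)=\frac12(r(\beta)+\rho_n\|\beta\|)^2$ (Blanchet, Kang and Murthy, 2019). Write $\hat u=\hat\beta/\|\hat\beta\|$ and $\hat r=r(\hat\beta)$, and let $\beta^{LS}$ be the least squares estimator. W.h.p., stationarity reads $\nabla r(\hat\beta)=-\rho_n\hat u$, that is,
$$\beta^{LS}=\hat\beta+\rho_n\hat r\,C_n^{-1}\hat u.\tag{17}$$
Since $V_n(\beta)=\|\beta\|r(\beta)$, we get $\nabla V_n(\hat\beta)=\hat r\hat u-\rho_n\hat\beta$. Thus
$$\beta_n^{ADRO}=\beta^{LS}-\rho_n^2C_n^{-1}\hat\beta.$$

The response-free variant equals $\beta^{LS}-\rho_n(\hat r-\sigma)C_n^{-1}\hat u$. By (17),
$$\hat r^2=r(\beta^{LS})^2+\rho_n^2\hat r^2\,\hat u^\top C_n^{-1}\hat u,$$
and $r(\beta^{LS})=\sigma+O_p(n^{-1/2})$. Hence $\rho_n(\hat r-\sigma)=(k+o_p(1))\rho_n^3+o_p(n^{-1/2})$ for a constant $k>0$.

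Both equivalences follow, because $\sqrt n(\beta^{LS}-\beta_*)\Rightarrow\mathcal N(0,D)$ and Assumption 4 forces $\beta_*\ne0$. ∎

### A.4 Proof of Theorem 9

By (14) and $\mathbb EW^4<\infty$, the conditionally centered functions $\phi_z$ and $\chi_z$ are Lipschitz in $z$ with a square-integrable constant. They therefore form Donsker classes (van der Vaart, 1998, Example 19.7). Assumption 1(b) holds by dominated convergence, with a multiple of $\Lambda$ as envelope. So Proposition 2 applies to both families at $z_0=(\beta_*,0)$.

For $\phi_z$, identity (5) gives $U_n=\sqrt n\,\mathbb P_n\nabla_\beta\ell(\cdot\,;\beta_*)$, and differentiating (5) at $\beta_*$ gives $G=-C$. For $\chi_z$ we have $\chi_{z_0}=0$. Using (4),
$$\mathbb Q_{n,\beta_*}\phi_{\hat z}=-n^{-1/2}U_n+o_p(n^{-1/2}),\qquad(\mathbb P_n-\mathbb Q_{n,\beta_*})\chi_{\hat z}=o_p(n^{-1/2}).\tag{18}$$

*Step 1: solving for $\gamma$.* By the law of large numbers for $\Lambda$, the following bounds hold w.h.p., simultaneously for $\theta,\theta'\in N$ and all functions $|f|\le W^2$:
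$$|\mathbb Q_{n,\theta}f-\mathbb Q_{n,\theta'}f|\lesssim\|\theta-\theta'\|,\qquad\mathbb Q_{n,\theta}W^2\lesssim1.\tag{19}$$
In particular, $\mathbb Q_{n,\theta}(K)\ge P_*(K)/2$ w.h.p. on a ball $N_\delta$ around $\beta_*$ of small enough radius $\delta$.

Put $b_\theta(\gamma)=\mathbb Q_{n,\theta}c_{(\hat\beta,\gamma)}$. This function is continuous and nondecreasing, and it vanishes at zero. By (15), there is a constant $k>0$ such that, w.h.p.,
$$|b_\theta(\gamma)-b_\theta(\gamma')|\ge k\gamma|\gamma-\gamma'|,\qquad\theta\in N_\delta,\quad\gamma,\gamma'\in[0,\gamma_1].\tag{20}$$
Hence $b_\theta(\gamma)=\rho_n^2$ has a unique root $\gamma(\theta)$ in $[0,\gamma_0]$, and $0<\gamma(\theta)\le\rho_n/\sqrt k$.

Since $b_{\theta'}(\gamma(\theta'))=b_\theta(\gamma(\theta))$, the bounds (20), (19) and (14) give
$$k\gamma(\theta)|\gamma(\theta)-\gamma(\theta')|\le|b_{\theta'}(\gamma(\theta))-b_\theta(\gamma(\theta))|\lesssim\gamma(\theta)^2\|\theta-\theta'\|.$$
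So $\gamma(\cdot)$ has Lipschitz constant $\lesssim\rho_n$. Similarly, by (4),
$$k\hat\gamma\,|\hat\gamma-\gamma(\beta_*)|\le|b_{\beta_*}(\hat\gamma)-\rho_n^2|=\hat\gamma\,|(\mathbb P_n-\mathbb Q_{n,\beta_*})\chi_{\hat z}|.$$
By (18), $\gamma(\beta_*)=\hat\gamma+o_p(n^{-1/2})$.

*Step 2: solving for $\theta$.* Let $g_n(\theta)=\mathbb Q_{n,\theta}\phi_{(\hat\beta,\gamma(\theta))}$. Step 1, (14) and (18) give
$$g_n(\beta_*)=-n^{-1/2}U_n+o_p(n^{-1/2}).$$
Next, write
$$g_n(\theta)-g_n(\theta')=(\mathbb Q_{n,\theta}-\mathbb Q_{n,\theta'})\phi_{(\hat\beta,\gamma(\theta))}+\mathbb Q_{n,\theta'}\big[\phi_{(\hat\beta,\gamma(\theta))}-\phi_{(\hat\beta,\gamma(\theta'))}\big].$$
By Proposition 2, the first term is $-C(\theta-\theta')$ up to an arbitrarily small multiple of $\|\theta-\theta'\|$ when $\delta$ is small. The second term has norm $\lesssim\rho_n\|\theta-\theta'\|$. Thus, for every $\eta>0$, there is $\delta>0$ such that $\theta\mapsto\theta+C^{-1}g_n(\theta)$ is w.h.p. $\eta$-Lipschitz on $N_\delta$.

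Take $\eta=1/2$. Because $g_n(\beta_*)\to_p0$, this map is w.h.p. a contraction of $N_\delta$ into itself. Its unique fixed point $\theta_n$ satisfies
$$\|\theta_n-\beta_*\|\le2\|C^{-1}g_n(\beta_*)\|=O_p(n^{-1/2}).$$
Both $\theta_n$ and $\hat\beta$ tend to $\beta_*$, while every other solution of (6) has $\theta\notin N_\delta$. Hence $\theta_n=\beta_n^{INV}$ w.h.p. Since $\eta$ can be taken arbitrarily small, $\theta_n-\beta_*=C^{-1}g_n(\beta_*)+o_p(n^{-1/2})$. ∎

### A.5 Proof of Corollary 11

The losses are $\log(1+e^{-yx^\top\beta})$, $\frac12(x^\top\beta-y)^2$ and $e^{x^\top\beta}-yx^\top\beta$. Direct differentiation gives Assumption 3 and (5).

Each loss has the form $L(x^\top\beta,y)$ with $L''>0$, so $C\succ0$. Given $X$, the vector $\nabla_x\ell=L'\beta_*$ is nonzero with positive probability. Also $\mathbb EW^4<\infty$ in each model.

It remains to bound $\Lambda$. In the logistic model, $\Lambda(x)\lesssim(1+\|x\|)^3$. In the Poisson model, the mean ranges over a compact subset of $(0,\infty)$, so $\Lambda$ is bounded. In the linear model, $\sup_\theta\|\nabla_\theta p_\theta(y|x)\|$ is at most $\|x\|$ times a bounded function of $y$ that has Gaussian tails outside an interval $|y|\lesssim\|x\|$. Thus $\Lambda(x)\lesssim(1+\|x\|)^4$. ∎

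### A.6 Proof of Lemma 13

*Step 1: the inner maximizer.* Let $q_\kappa(a)=\log\frac a{1-a}-\kappa a$. The objective defining $\Phi$ has derivative $-(q_\kappa(a)+u)$ in $a$. So every maximizer is interior and satisfies (9).

The objective is the sum of $(\kappa/2-u)(a-1/2)$ and a function symmetric about $1/2$. If $u<\kappa/2$, every maximizer therefore lies in $[1/2,1)$. On that interval, $q_\kappa+u$ is convex, starts negative and tends to infinity, so it has exactly one zero. The case $u>\kappa/2$ is symmetric. Hence the maximizer is unique, and thus continuous in $(u,\kappa)$, off the line $u=\kappa/2$.

The same argument shows that
$$a_\kappa(u)>t\iff\begin{cases}u<\kappa/2\ \text{ and }\ q_\kappa(t)+u<0,&t\in[1/2,1),\\u\le\kappa/2\ \text{ or }\ q_\kappa(t)+u<0,&t\in(0,1/2).\end{cases}$$
For $u=\pm x^\top\beta$, these are sign conditions on functions of $(x,t)$ from a fixed finite-dimensional space. The classes $\{a_\pm\}$ are therefore VC-subgraph, and so are their squares and their products with fixed functions (van der Vaart and Wellner, 1996, Lemmas 2.6.15, 2.6.17 and 2.6.18). They are jointly Borel in $(x,z)$.

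Now
$$\psi_z-\bar\psi_{\beta_*,z}=\big(\mathbf 1\{y=1\}-\pi(x^\top\beta_*)\big)\zeta_z(x),\qquad\partial_\theta\bar\psi_{\theta,z}=\pi'(x^\top\theta)\zeta_z(x)x^\top.$$
Each coordinate of the first family is a sum of two VC-subgraph families with square-integrable envelopes, so the family is Donsker. At any $z$ with $\beta\ne0$, the map $z\mapsto\zeta_z(x)$ is continuous for $x$ outside two hyperplanes. Assumption 1 follows at every such $z$, with the stated formulas for $G$ and $\Sigma$.

*Step 2: subgradients.* For $\xi=(\beta,\lambda)$ with $\beta\ne0$ and $\lambda>0$, define the invertible matrix
$$J(\xi)=\begin{pmatrix}-I&\beta/\lambda\\0&-\|\beta\|^2/(2\lambda^2)\end{pmatrix}.$$
It satisfies $J(\xi)m_n(z)=-(0,\rho_n^2/2)$.

For fixed $a$, the expression in braces in (8) is convex in $\xi$, with gradient $J(\xi)(ayx,a^2)$. By Danskin's theorem, the subdifferential of $\xi\mapsto\Phi(yx^\top\beta,\kappa)$ is the convex hull of these gradients over the maximizers.

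Almost surely, no affine hyperplane contains more than $d$ of the $X_i$. So at most $2d$ observations satisfy $X_i^\top\beta=\pm\kappa/2$, simultaneously for all such $\xi$. Every subgradient of $F_n$ at $\xi$ therefore has the form
$$J(\xi)\big(\mathbb P_n\psi_z-m_n(z)+e\big),\qquad\|e\|\le\frac{2d}n\big(1+\max_i\|X_i\|\big)=o_p(n^{-1/2}).\tag{21}$$
The last equality uses $\mathbb E\|X\|^2<\infty$.

Let $\bar F_n$ be (8) with $\mathbb Q_{n,\beta_*}$ in place of $\mathbb P_n$. Then (21) holds for $\bar F_n$ with the same replacement.

*Step 3: the population problem for $\rho>0$.* Let $F$ be (8) with $P_*$ and $\rho$ in place of $\mathbb P_n$ and $\rho_n$. Consider the path
$$\beta=t\,\mathbb E[YX]/\rho_c,\qquad\lambda=t/(2\rho).$$
Along it, $F$ tends to $\log2$ as $t\downarrow0$, with right derivative $(\rho-\rho_c)/2<0$. Hence $\inf F<\log2$.

We have $F\ge R(\beta)+\lambda\rho^2/2$, and $R$ is coercive because it is strictly convex and has a minimizer. So minimizing sequences are bounded. Taking $a=1$ in (8) gives $F\ge\|\beta\|^2/(2\lambda)-\rho_c\|\beta\|$. If $\lambda\to0$ along a minimizing sequence, then $\beta\to0$ and $\liminf F\ge R(0)=\log2$, a contradiction. Thus $F$ has a minimizer $\xi_\rho=(\beta_\rho,\lambda_\rho)$ with $\lambda_\rho>0$. Since $F(0,\lambda)\ge\log2$, we have $\beta_\rho\ne0$.

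We claim that $F$, and w.h.p. $\bar F_n$, are strongly convex with a fixed modulus on a small closed ball $\mathcal B$ around $\xi_\rho$. Move $\xi$ along a direction $(b,l)$, and let dots denote derivatives along this line. Given a maximizer $a$, insert $a+t\alpha$ in (8), where $\alpha=a(1-a)(a\dot\kappa-\dot u)$. This gives a smooth minorant of $\Phi$ that touches it at $t=0$. Since $\ddot\kappa\ge0$, its second derivative there is
$$(H''(a)+\kappa)\alpha^2+2\alpha(a\dot\kappa-\dot u)+\ddot\kappa a^2/2\ \ge\ a(1-a)(a\dot\kappa-\dot u)^2.$$
The second derivative of $\Phi$ along the line exists almost everywhere by convexity, and it obeys the same lower bound.

Choose $r$ with $\mathbb E[XX^\top\mathbf 1\{\|X\|\le r\}]\succ0$. For $\|x\|\le r$ and $\xi\in\mathcal B$, the two response probabilities and, by (9), all maximizers stay away from $0$ and $1$. Let $a'$ and $a''$ be maximizers for $y=1$ and $y=-1$. The conditional expectation of $\Phi$ given $X=x$ then has second derivative at least a positive constant times
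$$(a'\dot\kappa-x^\top b)^2+(a''\dot\kappa+x^\top b)^2\ \gtrsim\ \dot\kappa^2+(x^\top b)^2.$$
Here we used that the linear map involved has bounded entries and determinant $a'+a''\ge1$.

Finally, $\dot\kappa=2\beta^\top b/\lambda-\|\beta\|^2l/\lambda^2$, so $\dot\kappa^2+\|b\|^2\gtrsim\|(b,l)\|^2$ on $\mathcal B$. Averaging over the features proves the claim. In particular, $\xi_\rho$ is unique.

*Step 4: convergence.* Random convex functions that converge pointwise in probability on an open convex set converge locally uniformly in probability (Andersen and Gill, 1982, Theorem II.1). If the limit has a unique minimizer, their minimizers therefore exist w.h.p. and converge to it. For $\rho>0$, this gives $\hat\xi_n\to_p\xi_\rho$.

For $\rho=0$, the bound $0\le\Psi_n(\beta)-\mathbb P_n\ell\le\rho_n\|\beta\|$ gives $\hat\beta\to_p\beta_*\ne0$ in the same way. Then $\hat\lambda>0$ w.h.p., because $F_n(\beta,0)=\infty$ for $\beta\ne0$.

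In both cases, zero is a subgradient at $\hat\xi_n$, so (21) yields (11). For $\rho=0$, the last coordinate of (11) gives
$$\rho_n^2\|\hat\beta\|^2/\hat\kappa^2\ge\mathbb P_n\pi(-YX^\top\hat\beta)^2+o_p(1).$$
The right side has a positive limit, so $\hat\kappa\to_p0$.

*Step 5: nondegeneracy.* The first $d$ rows of $G$ form the matrix $\mathbb E[vwXX^\top]\succeq C$, so $G$ has rank $d$.

Write $s=x^\top\beta_\rho$ and $q=q_{\kappa_\rho}$, so that $q(a_\pm)=\mp s$. Suppose that $\Sigma$ is singular. Then $a_--a_+=b^\top x$ on a set of positive Lebesgue measure, for some vector $b$. By Fubini's theorem, $b=k\beta_\rho$ for a scalar $k$. We have $k\ne0$, since $a_+=a_-$ forces $s=0$. Thus
$$q(a-kq(a))+q(a)=0$$
for uncountably many $a$ in the open set $O=\{a\in(0,1):a-kq(a)\in(0,1)\}$. By analyticity, this identity holds on a whole component of $O$.

The set $O$ stays away from $0$ and $1$, because $|q|$ diverges there. At an endpoint of the component, the first term is therefore unbounded while the second is bounded. This contradiction proves $\Sigma\succ0$. ∎

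### A.7 Proof of Theorem 15

By (11) and Proposition 2, every sequence $\theta_n\to_p\beta_*$ satisfies
$$\sqrt n\big(m_n(\hat z)-\mathbb Q_{n,\theta_n}\psi_{\hat z}\big)=U_n-(G+o_p(1))\sqrt n(\theta_n-\beta_*)+o_p(1).\tag{22}$$

The gradient of the convex objective in (12) consists of the first $d$ coordinates of $\mathbb Q_{n,\theta}\psi_{\hat z}-m_n(\hat z)$. By (22), it is $O_p(n^{-1/2})$ at $\beta_*$. By (10), the Hessian is at least $\mathbb P_n[\pi'(X^\top\theta)XX^\top]$, which w.h.p. is at least $C/2$ on a fixed ball around $\beta_*$. So w.h.p. the minimizer exists and is unique, and $\tilde\theta_n-\beta_*=O_p(n^{-1/2})$.

The domination argument of A.1 gives $\hat G\to_pG$ and $\hat\Sigma\to_p\Sigma$, and hence $\hat D\to_pD_\rho$. Applying (22) to $\tilde\theta_n$ yields
$$\sqrt n(\beta_n^{OPT}-\beta_*)=D_\rho G^\top\Sigma^{-1}U_n+o_p(1)\Rightarrow\mathcal N(0,D_\rho).\tag{23}$$

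If $\rho=0$, then $w_{z_0}=1$, and $G$ consists of the first $d$ columns of $\Sigma$. Hence $G^\top\Sigma^{-1}G=C$ and $D_0=D$. ∎

### A.8 Proof of Theorem 16

Let $S_n=n^{-1/2}\sum_i(\mathbf 1\{Y_i=1\}-\pi(X_i^\top\beta_*))X_i$. The log-likelihood ratio of $\beta_*+h/\sqrt n$ to $\beta_*$ is $h^\top S_n-h^\top Ch/2+o_p(1)$. We have $\mathrm{Cov}(U_n,S_n)=G$. Therefore
$$S_n^\perp=S_n-G^\top\Sigma^{-1}U_n$$
is uncorrelated with $U_n$ and has covariance $\Gamma=C-D_\rho^{-1}$.

*Step 1: the proposed estimator.* Regularity follows from (23) and Le Cam's third lemma. By (21), every approximate solution satisfies (11) and has the same limit $z_\rho$. The proof of (23) used only these two properties of $\hat z$. So (23) holds for every approximate solution, which proves stability.

*Step 2: rounding $U_n$.* For almost every feature sequence, Lindeberg's theorem gives the conditional convergence
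$$(U_n,S_n^\perp)\Rightarrow\mathcal N(0,\Sigma)\otimes\mathcal N(0,\Gamma).$$
Let $[u]_\varepsilon$ round $u$ down to the grid $\varepsilon\mathbb Z^{d+1}$, and put
$$\Delta_n(\varepsilon,t)=\mathbb E\sum_{k\in\varepsilon\mathbb Z^{d+1}}\Big|\mathbb E\Big[\big(e^{it^\top S_n^\perp}-e^{-t^\top\Gamma t/2}\big)\mathbf 1\{[U_n]_\varepsilon=k\}\,\Big|\,X_{1:n}\Big]\Big|.$$

Fix $\varepsilon$ and $t$. Each term tends to zero, because cell boundaries are null for $\mathcal N(0,\Sigma)$. By tightness, the cells outside a large finite set contribute arbitrarily little in total. Hence $\Delta_n(\varepsilon,t)\to0$. By a diagonal argument, choose $\varepsilon_n\to0$ such that $\Delta_n(\varepsilon_n,t)\to0$ for all rational $t$. Set $\tilde U_n=[U_n]_{\varepsilon_n}$.

*Step 3: an approximate solution determined by $(\tilde U_n,X_{1:n})$.* Let $\tilde\xi_n$ be the least-norm minimizer over $\mathcal B$ of
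$$\bar F_n(\xi)+n^{-1/2}\big(J(\xi_\rho)\tilde U_n\big)^\top\xi.$$
By (21) for $\bar F_n$ and (22), this function has a subgradient of norm $o_p(n^{-1/2})$ at $\hat\xi_n$. The strong convexity proved in A.6 gives $\tilde\xi_n-\hat\xi_n=o_p(n^{-1/2})$.

In particular, $\tilde\xi_n$ is interior to $\mathcal B$ w.h.p. Let $\tilde z$ be the corresponding value of $z$. The optimality condition and (21) give
$$\mathbb Q_{n,\beta_*}\psi_{\tilde z}-m_n(\tilde z)=-n^{-1/2}U_n+o_p(n^{-1/2}).$$
Proposition 2 then gives $\mathbb P_n\psi_{\tilde z}-m_n(\tilde z)=o_p(n^{-1/2})$. By (21), $\tilde\xi_n$ is an approximate solution.

*Step 4: convolution.* Let $t_n$ be stable and regular, and put $Z_n=\sqrt n(t_n(\hat\xi_n,X_{1:n})-\beta_*)$. Along a subsequence, $(Z_n,U_n,S_n^\perp)\Rightarrow(Z,U,S^\perp)$.

By stability and Step 3, $(Z_n,U_n)$ is a function of $(\tilde U_n,X_{1:n})$ up to $o_p(1)$. By Step 2, the limiting characteristic function factorizes, so $S^\perp$ is independent of $(Z,U)$.

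We finish with the standard characteristic-function proof of the convolution theorem. Put $S'=G^\top\Sigma^{-1}U$. Use regularity and Le Cam's third lemma, and integrate out $S^\perp$. For all real $t$ and $h$, this gives
$$\mathbb Ee^{it^\top Z}=\mathbb E\exp\big\{it^\top(Z-h)+h^\top S'-\tfrac12h^\top D_\rho^{-1}h\big\}.$$
The right side is entire in $h$. Taking $h=-iD_\rho t$ gives
$$\mathbb Ee^{it^\top Z}=e^{-t^\top D_\rho t/2}\,\mathbb Ee^{it^\top(Z-D_\rho S')}.$$
This is the asserted convolution. ∎

### A.9 Proof of Theorem 17

Throughout, $w$ and $\zeta$ are evaluated at $z_\rho$.

*The two bounds.* The covariance $\Gamma=C-D_\rho^{-1}$ is positive semidefinite, so $D_\rho\succeq D$.

Let $A_j=\mathbb E[vw^jXX^\top]$. The matrix $(A_1^{-1},0)$ is a left inverse of $G$, so the Gauss–Markov inequality gives $D_\rho\preceq A_1^{-1}A_2A_1^{-1}$. By (10), $w^2\le3w-2$. Therefore
$$D_\rho\preceq3A_1^{-1}-2A_1^{-1}CA_1^{-1}=\tfrac98D-2\big(A_1^{-1}-\tfrac34D\big)C\big(A_1^{-1}-\tfrac34D\big)\preceq\tfrac98D.$$

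*Strict loss.* Suppose that $d\ge2$ and $D_\rho=D$. Then $\Gamma=0$, so $X=G^\top\Sigma^{-1}\zeta(X)$ almost surely. Thus, for some matrix $K_1$ and vector $k_2$,
$$x/w=K_1x+k_2(a_+-a_-)$$
on a set of positive Lebesgue measure.

Both sides are affine on each hyperplane $x^\top\beta_\rho=s$. By Fubini's theorem, they agree on the whole hyperplane for uncountably many $s$. For those $s$ and any nonzero $b\perp\beta_\rho$, we get $K_1b=b/w$. So $w$ takes a single value $c$ at all of them, and $1<c<2$ because $\kappa_\rho>0$.

With $q=q_{\kappa_\rho}$, it follows that $q(a)+q(c-a)=0$ for uncountably many $a\in(c-1,1)$. By analyticity this holds on the whole interval, which is impossible as $a\uparrow1$.

*Sharpness.* We first find one-dimensional models in which $\kappa_\rho$ is arbitrarily large. Let $X_1$ be an equal mixture of $\mathcal N(1,\varepsilon^2)$ and $\mathcal N(-1,\varepsilon^2)$, and let the true coefficient be $1/\varepsilon$. Then $V=YX_1\to1$ in $L^2$ as $\varepsilon\to0$, and $\rho_c\to1$.

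Fix $\rho\in(0,1/2)$ and write $a=a_{\kappa_\rho}(\beta_\rho V)$. Ties have probability zero, so stationarity of $F$ gives
$$\mathbb E[aV]=\rho^2\beta_\rho/\kappa_\rho,\qquad\|a\|_{L^2}=\rho|\beta_\rho|/\kappa_\rho.$$
Hence $|\beta_\rho|\le\kappa_\rho/\rho$, and for small $\varepsilon$,
$$\mathbb Ea\le|\mathbb E[aV]|+\|a\|_{L^2}\|V-1\|_{L^2}\le2\rho\|a\|_{L^2}.$$

Suppose that $\kappa_\rho\to\bar\kappa<\infty$ along a sequence $\varepsilon\to0$. Passing to a subsequence, $\beta_\rho\to\bar\beta\in\mathbb R$. By (9),
$$\pi(-\beta_\rho V)\le a\le e^{\kappa_\rho}\pi(-\beta_\rho V).$$
In the limit, $\pi(-\bar\beta)\le2\rho e^{\bar\kappa}\pi(-\bar\beta)$. Thus $\liminf_{\varepsilon\to0}\kappa_\rho\ge\log(1/(2\rho))$, which is arbitrarily large for small $\rho$.

Now add a feature $X_2=g(X_1)Z_0$ with true coefficient zero. Here $Z_0$ is an independent standard normal variable, and $g$ is bounded and positive. Assumption 12 holds and $\rho_c$ is unchanged. By symmetry and uniqueness of $\xi_\rho$, the second coordinate of $\beta_\rho$ is zero. Its first coordinate and $\kappa_\rho$ are then those of the one-dimensional model, whatever $g$ is.

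The functions $v$, $w$ and $a_\pm$ depend only on $X_1$. All entries of $C$, $G$ and $\Sigma$ that are odd in $X_2$ vanish. Consequently,
$$\frac{(D_\rho)_{22}}{D_{22}}=\frac{\mathbb E[vg^2w^2]\,\mathbb E[vg^2]}{(\mathbb E[vg^2w])^2}=\frac{\int w^2d\nu}{(\int w\,d\nu)^2},$$
where $\nu$ is the probability measure proportional to $vg^2\,dP_{X_1}$.

The weight is continuous at $x_1=0$. By (9), $w(0)\ge2\pi(\kappa_\rho/2)$, and $w\to1$ as $x_1\to\infty$. Since $X_1$ has a positive density, we can choose $g$ so that $\nu$ puts mass arbitrarily close to $1/3$ on a short interval around zero and to $2/3$ on a distant interval. As $\kappa_\rho\to\infty$, the ratio can thus be made arbitrarily close to
$$\frac{\frac13\cdot4+\frac23}{(\frac13\cdot2+\frac23)^2}=\frac98.\qquad∎$$

### A.10 Proof of Proposition 18

Taking $a=1/2$ in (8) gives
$$F_n(\beta,\lambda)\ge\log2-\tfrac12\beta^\top\mathbb P_n[YX]+\frac{\|\beta\|^2}{8\lambda}+\frac{\lambda\rho^2}2\ge\log2+\tfrac12\|\beta\|\big(\rho-\|\mathbb P_n[YX]\|\big).$$
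Also $F_n(0,\lambda)=\log2+\lambda\rho^2/2$, and $F_n(\beta,0)=\infty$ for $\beta\ne0$. So the unique WDRO solution is $(0,0)$ on the event $\|\mathbb P_n[YX]\|<\rho$. The probability of this event tends to $1$ if $\rho>\rho_c$. By the central limit theorem, it tends to $1/2$ if $\rho=\rho_c$.

The map $\theta\mapsto\mathbb E_\theta[YX]=\mathbb E[X\tanh(X^\top\theta/2)]$ has the invertible Jacobian $2C$ at $\beta_*$. Every neighborhood of $\beta_*$ therefore contains some $\theta\ne\beta_*$ with $\|\mathbb E_\theta[YX]\|<\rho$.

Consistency at this $\theta$ forces $t_n((0,0),X_{1:n})\to_p\theta$. This convergence involves only the features, so it also holds under $\beta_*$. Under $\beta_*$, the adjustment equals $t_n((0,0),X_{1:n})$ with limiting probability at least $1/2$. Hence it is inconsistent at $\beta_*$. ∎
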